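\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Sharp Approximation Rates for ReLU CNNs in Korobov Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the exact order of the error with which single-channel ReLU convolutional neural networks (CNNs) of depth $L$ approximate Korobov functions of $d$ variables. If the mixed derivatives of order up to $m+1$ in each direction lie in $L_p$, the worst-case $L_q$ error has order $L^{-3(m+1)}(\log L)^{(m+1)(d-1)+\kappa}$ for all $1\le p,q\le\infty$. Here $\kappa\in\{0,\frac12,1\}$ is explicit, and it vanishes unless $p=1$ or $q=\infty$. The exponent $3(m+1)$ improves on the exponent $m+1$ of Li and Zhang and on the exponent $2(m+1)$ of Yang and Fan. For the upper bound, we store a dictionary with on the order of $L^3$ bits in the biases and encode the target so that each value needs a bounded number of queries. For the lower bound, we count the sign patterns of CNNs without the usual logarithmic loss.
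\end{abstract}

\section{Introduction}
The approximation theory of deep convolutional neural networks (CNNs) asks how much expressive power survives when every layer is restricted to a short shared filter. Zhou \cite{Zhou} proved that one-dimensional single-channel CNNs are universal and derived rates in terms of their depth. For fully connected ReLU networks, the bit-extraction technique of \cite{BMM} is known to double the classical exponents, see, e.g., \cite{Yarotsky,LSYZ,Siegel}.

Korobov functions are natural targets in high dimension, since sparse grids \cite{BG} approximate them at rates in which the dimension affects only constants and logarithms. Fully connected networks for such targets are studied in, e.g., \cite{MD,YL,LZ2,YF}. For CNNs of depth $L$, the known rates are as follows, up to logarithmic factors. Mao and Zhou \cite{MZ} obtained $O(L^{-2+1/p})$ in $L_p$ for mixed smoothness two. Li and Zhang \cite{LZ} obtained $O(L^{-(m+1)})$ for mixed smoothness $m+1$. They left open whether this is nearly optimal, and proposed bit extraction as a way to improve it. Yang and Fan \cite{YF} then proved $O(L^{-2(m+1)})$ by transferring their results for fully connected networks to CNNs. To our knowledge this is the best bound so far. We show that the true exponent for the CNNs of \cite{LZ} is $3(m+1)$, and we find the exact power of the logarithm.

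We use the model of \cite{LZ} without change. Let $\sigma(x)=\max(x,0)$, applied entrywise to vectors. For $\bm w=(w_0,\ldots,w_s)^\top$ and $\bm y\in\mathbb R^n$, define $\bm w*\bm y\in\mathbb R^{n+s}$ by
\[
(\bm w*\bm y)_i=\sum_{k=1}^n w_{i-k}y_k,\qquad 1\le i\le n+s,
\]
where $w_j=0$ for $j\notin\{0,\ldots,s\}$. Put $A_{\bm w,\bm b}(\bm y)=\bm w*\bm y+\bm b$.

\begin{definition}
Fix an integer $s\ge2$. The class $\mathcal H^{s,d}_L$ consists of the functions $f_L=\bm c\cdot h_L$ on $\mathbb R^d$, where
\begin{equation}\label{eq:hL}
h_L=\sigma\circ A_{\bm w_L,\bm b_L}\circ\cdots\circ\sigma\circ A_{\bm w_1,\bm b_1},
\end{equation}
and $\bm w_\ell\in\mathbb R^{s+1}$, $\bm b_\ell\in\mathbb R^{d+\ell s}$, $\bm c\in\mathbb R^{d+Ls}$ are arbitrary.
\end{definition}

\begin{definition}[Korobov space]
Let $\Omega=[0,1]^d$, $r\in\mathbb N_+$ and $1\le p\le\infty$. The space $K^r_p(\Omega)$ consists of the functions $f$ that vanish on $\partial\Omega$ and satisfy
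\[
\|f\|_{K^r_p}:=\max_{|\bm\alpha|_\infty\le r}\|D^{\bm\alpha}f\|_{L_p(\Omega)}<\infty .
\]
\end{definition}

For $1\le p,q\le\infty$, set
\begin{equation}\label{eq:kappa}
\kappa=\begin{cases}
0,& d=1,\\
\frac12\mathbf 1_{\{p=1\}}+\frac12\mathbf 1_{\{q=\infty\}},& d\ge2.
\end{cases}
\end{equation}
The two halves of our main result are proved in Sections \ref{sec:upper} and \ref{sec:lower}.

\begin{theorem}\label{thm:main}
Let $d,m\in\mathbb N_+$, $s\ge2$ and $1\le p,q\le\infty$. For all $L\ge2$,
\[
\sup_{\substack{f\in K_p^{m+1}(\Omega)\\ \|f\|_{K_p^{m+1}}\le1}}\ \inf_{f_L\in\mathcal H^{s,d}_L}\|f-f_L\|_{L_q(\Omega)}
\ \asymp\ L^{-3(m+1)}(\log_2L)^{(m+1)(d-1)+\kappa},
\]
with constants depending only on $m,d,s,p,q$.
\end{theorem}

The main theorem of \cite{LZ} treats $q=p$. In terms of the depth, its rate is
\[
L^{-(m+1)}(\log_2L)^{(m+2)(d-1)+m+1}.
\]
Up to logarithms, the depth that Theorem \ref{thm:main} requires for a given accuracy is the cube root of the depth in \cite{LZ} and the two-thirds power of the depth in \cite{YF}.

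The factor three arises as follows. A network in $\mathcal H^{s,d}_L$ has only $O(L)$ filter weights, but it has on the order of $L^2$ biases, and each bias can hold on the order of $L$ readable bits. We show that all of these bits can be accessed despite the weight sharing. Two more steps give the exact logarithm. One is a code of optimal length for Korobov functions that can be evaluated with a bounded number of accesses. The other is a capacity bound of order $L^3$ for $\mathcal H^{s,d}_L$, where the general estimate of \cite{BHLM} gives $O(L^3\log L)$.

\begin{remark}
The bound in \cite{LZ} is stated with $\|D^{\bm m+\bm 1}f\|_{L_p(\Omega)}$ in place of the full norm. For $m\ge2$ this seminorm does not suffice. It vanishes on $\prod_jx_j(1-x_j)$, and this function is not in the closure of $\mathcal H_L^{s,d}$, whose members have a bounded number of linear pieces on each line.
\end{remark}

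Section \ref{sec:pre} fixes notation and collects the tools. Section \ref{sec:dict} shows how CNNs store and search dictionaries. Sections \ref{sec:upper} and \ref{sec:lower} prove the upper and the lower bound, and Section \ref{sec:conclusion} closes with comments. Three technical proofs are placed in the appendix.

\section{Preliminaries and notation}\label{sec:pre}
The following conventions are used throughout.
\begin{itemize}
\item We write $r=m+1\ge2$ and $\mathbb N=\mathbb N_+\cup\{0\}$. Logarithms have base two.
\item Vectors are boldface, and $[\bm y_1;\bm y_2]$ denotes concatenation.
\item The relations $X\lesssim Y$ and $X=O(Y)$ mean $X\le CY$ with $C$ depending only on $m,d,s,p,q$. We write $X\asymp Y$ if $X\lesssim Y\lesssim X$.
\item For a finite set $X$, let $\|g\|_{q,X}=(|X|^{-1}\sum_{\bm x\in X}|g(\bm x)|^q)^{1/q}$, with the maximum when $q=\infty$.
\item The uniform grid of mesh size $2^{-J}$ is $\Gamma_J=2^{-J}\{0,\ldots,2^J-1\}^d$.
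\item Dyadic intervals are closed on the left and open on the right.
\end{itemize}
The elementary inequality $\|g\|_{L_\infty}\le\sum_{|\bm\alpha|_\infty\le1}\|D^{\bm\alpha}g\|_{L_1}$, applied to $f$ and its first derivatives, gives
\begin{equation}\label{eq:lip}
|f(\bm x)|\le C_*,\qquad |f(\bm x)-f(\bm y)|\le C_*|\bm x-\bm y|_\infty\qquad\text{if }\|f\|_{K^r_p}\le1,
\end{equation}
where $C_*=d2^d$.

\subsection{Multiwavelets on Sparse Grids}
We use the multiwavelets of Alpert \cite{Alpert}. Let $V_l$ be the space of functions on $[0,1)$ that are polynomials of degree at most $r$ on each dyadic interval of length $2^{-l}$. The Gram--Schmidt process without normalization gives orthogonal bases $\varphi_0,\ldots,\varphi_r$ of $V_0$ and $\psi_0,\ldots,\psi_r$ of $V_1\ominus V_0$, all with rational coefficients. Extend them by zero. The functions of level $0$ are the $\varphi_\nu$. Those of level $l\ge1$ are $\psi_\nu(2^{l-1}x-i)$ with $0\le i<2^{l-1}$.

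The tensor products of these functions form an orthogonal basis $\{\psi_\lambda\}$ of $L_2(\Omega)$, indexed by $\lambda=(\bm l,\bm i,\bm\nu)$. The function $\psi_\lambda$ vanishes outside a dyadic box $R_\lambda$ with sides $2^{-(l_j-1)_+}$. Put $|\lambda|=|\bm l|_1$ and $\Lambda_k=\{\lambda:|\lambda|=k\}$. Then
\begin{equation}\label{eq:count}
\|\psi_\lambda\|_{L_\infty}\lesssim1,\qquad |\Lambda_k|\lesssim2^k(k+1)^{d-1},\qquad \sum_{\lambda\in\Lambda_k}\mathbf 1_{R_\lambda}\lesssim(k+1)^{d-1}.
\end{equation}
Let $v_\lambda=\langle f,\psi_\lambda\rangle/\|\psi_\lambda\|_{L_2}^2$. Define $\bm\alpha(\lambda)\in\{0,r\}^d$ by $\alpha_j=r$ if $l_j\ge1$ and $\alpha_j=0$ otherwise. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:coef}
There are piecewise polynomials $g_\lambda$ on $[0,1)^d$, given by \eqref{eq:g}, with Lipschitz constants $O(1)$ and $|g_\lambda|\lesssim2^{-(r-1)|\lambda|}\mathbf 1_{R_\lambda}$, such that the following holds whenever $\|f\|_{K^r_p}\le1$.
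\begin{itemize}
\item[(a)] $v_\lambda=\int_\Omega g_\lambda\,D^{\bm\alpha(\lambda)}f\,d\bm y$.
\item[(b)] $\big|f(\bm x)-\sum_{|\lambda|\le3n}v_\lambda\psi_\lambda(\bm x)\big|\lesssim2^{-rn}$ for all $n\in\mathbb N_+$ and $\bm x\in[0,1)^d$.
\item[(c)] If $p>1$ or $d=1$, then $\sum_{\lambda\in\Lambda_k}|v_\lambda|\lesssim2^{-(r-1)k}(k+1)^{(d-1)/2}$ for all $k\in\mathbb N$.
\end{itemize}
\end{lemma}

\subsection{Entropy of Korobov Balls}
Let $F_r(x)=1+2\sum_{j\ge1}j^{-r}\cos(jx-r\pi/2)$. Let $\mathbf W^r_p$ be the class of $2\pi$-periodic convolutions of $\prod_jF_r(x_j)$ with functions in the unit ball of $L_p(\mathbb T^d)$. Its entropy number $\varepsilon_k(\mathbf W^r_p,L_q)$ is the infimum of the radii for which $2^k$ balls of $L_q$ cover it. For $r\ge2$ and $1\le p,q\le\infty$, it is known that
\begin{equation}\label{eq:entropy}
\varepsilon_k(\mathbf W^r_p,L_q)\asymp k^{-r}(\log k)^{r(d-1)+\kappa},\qquad k\ge2,
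\end{equation}
with $\kappa$ as in \eqref{eq:kappa}; see \cite[(1.1)--(1.6) and (2.1)]{MT}. The cases with $\kappa=0$, and those with $d=2$ and $\kappa=\frac12$, are classical \cite[Chapter 7]{Temlyakov}. The others are proved in the recent preprints of Bilyk, Neumayer and Ullrich \cite{BNU} and of Malykhin and Temlyakov \cite{MT}. We need these preprints only for the factor $(\log L)^\kappa$ in the lower bound of Theorem \ref{thm:main}.

\begin{lemma}\label{lem:packing}
For each integer $k\ge2$, the unit ball of $K^r_p(\Omega)$ contains $2^k$ functions whose pairwise $L_q(\Omega)$ distances are $\gtrsim k^{-r}(\log k)^{r(d-1)+\kappa}$.
\end{lemma}
\begin{proof}
By \eqref{eq:entropy}, a greedy choice gives such a family in $\mathbf W^r_p$. The derivatives of $F_r$ of order less than $r$ are bounded, and $F_r^{(r)}=2\pi\delta_0-1$ is a finite measure. Hence $\|D^{\bm\alpha}g\|_{L_p}\lesssim1$ for $g\in\mathbf W^r_p$ and $|\bm\alpha|_\infty\le r$. Fix $\chi\in C_c^\infty((0,1)^d)$ equal to one on $[\frac13,\frac23]^d$. For a small constant $c>0$, the map $g\mapsto c\,\chi(\cdot)\,g(6\pi\,\cdot)$ sends $\mathbf W^r_p$ into the unit ball of $K^r_p(\Omega)$. It shrinks $L_q$ distances by at most a constant factor, because $[\frac13,\frac23]^d$ covers a full period.
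\end{proof}

\subsection{Representing Long Filters by Deep CNNs}
The following is a form of the factorization lemma of \cite{Zhou} and \cite[Lemma 1]{MZ}.

\begin{lemma}\label{lem:filter}
Let $n,n_0\in\mathbb N_+$, $\bm w\in\mathbb R^{n+1}$ and $\bm b\in\mathbb R^{n_0+n}$, and let $X\subset\mathbb R^{n_0}$ be bounded. There is a map $h_n$ of the form \eqref{eq:hL}, of depth $n$, such that $h_n(\bm y)=[\sigma(\bm w*\bm y+\bm b);\bm 0]$ for all $\bm y\in X$.
\end{lemma}
\begin{proof}
Write $\sum_jw_jz^j$ as a product of $n$ real polynomials of degree at most two, and use their coefficients as the filters. Take the first $n-1$ biases so large that the corresponding pre-activations are positive on $X$. The last pre-activation is then $[\bm w*\bm y;\bm 0]$ plus a constant vector. Choose the last bias so that this vector is $[\bm b;\bm 0]$.
\end{proof}

\section{Storing Dictionaries in CNNs}\label{sec:dict}
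We view a CNN as a row of small processors. They all execute the same instructions, but each has its own constants.

\begin{definition}
A \emph{program} with $B$ cells and $c\ge d$ registers acts on states $(\bm z_1,\ldots,\bm z_B)\in(\mathbb R^c)^B$. On input $\bm x\in\Omega$, it starts from $\bm z_1=[\bm x;\bm 0]$ and $\bm z_2=\cdots=\bm z_B=\bm 0$. Each \emph{step} is a simultaneous update
\begin{equation}\label{eq:step}
\bm z_i\leftarrow\Sigma\big(A_{-1}\bm z_{i-1}+A_0\bm z_i+A_1\bm z_{i+1}+\bm b_i\big),\qquad1\le i\le B.
\end{equation}
Here $\bm z_0=\bm z_{B+1}=\bm 0$, and $\Sigma$ applies $\sigma$ to some registers and leaves the others unchanged. The matrices and $\Sigma$ depend on the step but not on $i$. The vectors $\bm b_i$ may depend on both. The output is the final value of the first register of the first cell.
\end{definition}

\begin{lemma}\label{lem:simulation}
The output of a program with $B$ cells, $c$ registers and $T$ steps agrees on $\Omega$ with a member of $\mathcal H_L^{s,d}$ for every $L\ge16c^2(B+T)$.
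\end{lemma}
\begin{proof}
Split each register into its positive and negative parts, listing the positive parts first. We may then assume that there are $e=2c$ nonnegative registers, numbered $0,\ldots,e-1$, and that $\Sigma=\sigma$ in every step.

We say that a vector holds the state in \emph{dense form} with offset $o$ if it has $z_{i,a}$ at position $o+e^2i+a$ and zeros elsewhere. The \emph{spread form} uses the positions $o+e^2i+ea$ instead. A layer with filter $(1,0,\ldots,0)^\top$ and zero bias appends zeros to a nonnegative vector. After $e^2B$ such layers, we have the initial state in dense form with $o=1-e^2$.

Consider one step. The map $(j,a',a)\mapsto e^2j+ea'-a$ is a bijection from $\mathbb Z\times\{0,\ldots,e-1\}^2$ onto $\mathbb Z$. With $o_1=e^2+e-1$, the formula
\[
w_{o_1+e^2j+ea'-a}=(A_{-j})_{a',a},\qquad j\in\{-1,0,1\},
\]
therefore defines a filter with indices $0,\ldots,3e^2-1$. Its convolution with the dense form has the entry $(A_{-1}\bm z_{i-1}+A_0\bm z_i+A_1\bm z_{i+1})_{a'}$ at position $o+o_1+e^2i+ea'$. Place the bias $b_{i,a'}$ at this position for $1\le i\le B$, and a large negative bias at all other positions. All entries are bounded for $\bm x\in\Omega$, so applying $\sigma$ gives the new state in spread form.

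In the same way, the filter with indices $0,\ldots,e^2-1$ given by $w_{e(e-1)+a'-ea}=\mathbf 1_{\{a=a'\}}$ converts the spread form to the dense form. By Lemma \ref{lem:filter}, one step costs at most $4e^2$ layers. Finally, we pad to depth $L$ with layers that append zeros, and let $\bm c$ select the output entry.
\end{proof}

A step is \emph{local} if $A_{\pm1}=0$. During local steps the first cell is not affected by the others, so we describe only that cell. For integers $u,v$, a bit $\epsilon$ and a number $y\in[0,M]$,
\begin{equation}\label{eq:gates}
\mathbf 1_{\{u\ge v\}}=\sigma(u-v+1)-\sigma(u-v),\qquad \epsilon y=\sigma\big(y-M(1-\epsilon)\big).
\end{equation}
Thus $O(1)$ local steps can compare integers or perform a conditional assignment of bounded values. They can also split off the leading digit of an integer written with a prescribed number of digits in a fixed base. This is the bit extraction of \cite{BMM}.

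The \emph{size} of a Boolean circuit is its number of wires, that is, of input bits and NAND gates.

\begin{lemma}\label{lem:circuit}
Let the input bits of a circuit of size $S$ be the binary digits of $O(1)$ nonnegative integers held in the first cell. Any fixed real linear combination of the wire values can be computed with $O(S^2)$ local steps and $O(1)$ additional registers.
\end{lemma}
\begin{proof}
Keep the wire values found so far as the binary digits of one integer less than $2^S$. A given digit is read in $O(S)$ steps by removing leading digits from a copy. For each gate in turn, read its inputs $\epsilon,\epsilon'$, compute $1-\sigma(\epsilon+\epsilon'-1)$, and add it at the appropriate binary position. One more pass through the digits accumulates the linear combination.
\end{proof}

A \emph{dictionary} is a finitely supported map $\mathcal D:\mathbb N_+\to\mathbb N$. Its \emph{entries} are the pairs $(u,\mathcal D(u))$ with $\mathcal D(u)\ne0$; we call $u$ the \emph{key} and $\mathcal D(u)$ the \emph{record}. The \emph{length} of an entry is the total number of binary digits of its key and record. The \emph{size} of $\mathcal D$ is the sum of these lengths.

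Grouping keyed data into pages and scanning one page by bit extraction is the method of Vardi, Yehudai and Shamir \cite{VYS}. The gain in the next theorem comes from searching $B^2$ pages in $O(B)$ steps with shared weights.

\begin{theorem}\label{thm:dictionary}
Let $\mathcal D$ be a dictionary of size at most $B^3$ whose entries have length at most $B$. Any program with $B$ cells can be continued by $O(B)$ steps, using $O(1)$ additional registers, with the following effect. Whenever a designated register of the first cell holds $u\in\mathbb N_+$, a new register of that cell receives $\mathcal D(u)$. The old registers are unchanged.
\end{theorem}
\begin{proof}
We write entries with the digits $0,\ldots,4$. A bit $\epsilon$ of the key is written as $1+\epsilon$, a bit $\epsilon$ of the record as $3+\epsilon$, and the digit $0$ ends the entry. One entry takes at most $2B$ digits, and all of them together take at most $2B^3$.

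Sort the entries by key and pack them greedily, without splitting any, into pages of $4B$ digits padded with zeros. In every page but the last, the entries occupy more than $2B$ digits. So there are at most $B^2$ pages. After adding empty pages, we label them by $(i,j)\in\{1,\ldots,B\}^2$. Read in base five, a page is an integer $\theta_{ij}<M:=5^{4B}$. Let $a_{ij}$ and $a'_{ij}$ be its first and last keys, both zero for an empty page. For $u\in\mathbb N_+$, the number
\begin{equation}\label{eq:page}
\Theta(u)=\sum_{i=1}^B\sum_{j=1}^B\sigma\big(\theta_{ij}-M\sigma(a_{ij}-u)-M\sigma(u-a'_{ij})\big)
\end{equation}
is the unique page with $a_{ij}\le u\le a'_{ij}$, or zero if there is none.

\emph{Broadcast.} Let $z_i$ be the designated register in cell $i$. It is bounded on $\Omega$. Compute $u_i=\sigma(z_i-M_i)-\sigma(-z_i-M_i)$, with $M_1=0$ and $M_i$ large for $i\ge2$. Then $u_1=u$ and all other $u_i$ vanish. Start from $y_i=0$ and repeat $y_i\leftarrow u_i+y_{i-1}$ a total of $B$ times. Every cell now holds $u$.

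\emph{Search.} For $j=1,\ldots,B$, cell $i$ adds the $(i,j)$ term of \eqref{eq:page} to an accumulator $S_i$. This takes three steps for each $j$, since $\theta_{ij},a_{ij},a'_{ij}$ occur only as biases. Then reset $y_i=0$ and repeat $y_i\leftarrow S_i+y_{i+1}$ a total of $B$ times. This gives $y_1=\Theta(u)$.

\emph{Scan.} The first cell reads the $4B$ digits of $\Theta(u)$ from left to right. It uses three registers $U,V,Y$, initially zero. On the digit $1+\epsilon$ it sets $U\leftarrow2U+\epsilon$. On the digit $3+\epsilon$ it sets $V\leftarrow2V+\epsilon$. On the digit $0$ it sets $Y\leftarrow Y+\mathbf 1_{\{U=u\}}V$ and then clears $U$ and $V$. These registers stay in $[0,2^B)$, so by \eqref{eq:gates} each digit costs $O(1)$ local steps. At the end, $Y=\mathcal D(u)$.
\end{proof}

\section{Analysis of the Upper Bound}\label{sec:upper}
One query to a dictionary of size $B^3$ costs depth $O(B)$. A separate query for each sparse grid level would thus lose a power of the logarithm. We avoid this loss by first quantizing $f$ with the optimal number of bits and then arranging the bits so that $O(1)$ queries suffice.

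In this section $\|f\|_{K^r_p}\le1$, the integer $n$ is sufficiently large (independently of $f$), and
\[
N=2^nn^{d-1},\qquad J=rn,\qquad \Lambda=\Lambda_0\cup\cdots\cup\Lambda_{3n}.
\]
Let $\kappa_0=\frac12$ if $p=1$ and $d\ge2$, and $\kappa_0=0$ otherwise. Let $\delta_k$ be the largest integer power of two such that
\[
\delta_k\le2^{-rn-|k-n|/8}\,n^{\kappa_0-(d-1)/2}.
\]
An \emph{atom} is a triple $(\omega,\bm\alpha,\bm y)\in\mathbb R\times\{0,r\}^d\times[0,1)^d$. A list of atoms generates the coefficients
\begin{equation}\label{eq:atoms}
u_\lambda=\sum_i\omega_i\,\mathbf 1_{\{\bm\alpha_i=\bm\alpha(\lambda)\}}\,g_\lambda(\bm y_i).
\end{equation}
Atoms are needed only when $\kappa_0=\frac12$. We obtain them by Maurey's empirical method \cite{Pisier}, and treat the remainder by randomized rounding.

\begin{lemma}\label{lem:quantization}
There are at most $N/n$ atoms with $\sum_i|\omega_i|\le2^d$, and integers $z_\lambda$ for $\lambda\in\Lambda$, such that
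\begin{equation}\label{eq:G}
G=\sum_{\lambda\in\Lambda}(u_\lambda+\delta_{|\lambda|}z_\lambda)\psi_\lambda
\qquad\text{satisfies}\qquad\|f-G\|_{q,\Gamma_J}\lesssim2^{-rn}n^\kappa,
\end{equation}
and the sums $Z_k=\sum_{\lambda\in\Lambda_k}|z_\lambda|$ satisfy
\begin{equation}\label{eq:Z}
Z_{n+j}\lesssim N2^{-j/4}\quad(0\le j\le2n),\qquad Z_{n-j}\lesssim N2^{rj}\quad(0\le j\le n).
\end{equation}
\end{lemma}
\begin{proof}
Assume $f\neq0$. We first choose random atoms such that
\begin{equation}\label{eq:residual}
\mathbb E\sum_{\lambda\in\Lambda_k}|v_\lambda-u_\lambda|\lesssim2^{-(r-1)k+(k-n)_+/2}\,n^{(d-1)/2+\kappa_0},\qquad0\le k\le3n.
\end{equation}
If $\kappa_0=0$, take the empty list and use Lemma \ref{lem:coef}(c).

Otherwise put $M=N/n=2^nn^{d-2}$ and $A=\sum_{\bm\alpha\in\{0,r\}^d}\|D^{\bm\alpha}f\|_{L_1}\le2^d$. Draw $M$ independent pairs $(\bm\alpha_i,\bm y_i)$ with density $|D^{\bm\alpha}f(\bm y)|/A$, and set $\omega_i=AM^{-1}\sgn D^{\bm\alpha_i}f(\bm y_i)$. Lemma \ref{lem:coef} and \eqref{eq:count} give $\mathbb Eu_\lambda=v_\lambda$ and
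\[
\mathbb E\sum_{\lambda\in\Lambda_k}|v_\lambda-u_\lambda|^2\le\frac{A^2}{M}\sup_{\bm y}\sum_{\lambda\in\Lambda_k}g_\lambda(\bm y)^2\lesssim\frac{2^{-2(r-1)k}n^{d-1}}{M}.
\]
Since $|\Lambda_k|\lesssim2^kn^{d-1}$, the Cauchy--Schwarz inequality bounds the left side of \eqref{eq:residual} by $O(2^{-(r-1)k+(k-n)/2}n^{d/2})$. This proves \eqref{eq:residual}.

Given the atoms, round the numbers $(v_\lambda-u_\lambda)/\delta_{|\lambda|}$ up or down to integers $z_\lambda$, independently and without bias. The two possible values never have opposite signs, so the conditional mean of $|z_\lambda|$ is $|v_\lambda-u_\lambda|/\delta_{|\lambda|}$. By \eqref{eq:residual},
\[
\mathbb EZ_k\lesssim N\,2^{-(r-1)(k-n)+(k-n)_+/2+|k-n|/8}.
\]
As $r\ge2$, we get $\mathbb EZ_{n+j}\lesssim N2^{-3j/8}$ and $\mathbb EZ_{n-j}\lesssim N2^{(r-7/8)j}$. Hence
\begin{equation}\label{eq:EZ}
\mathbb E\Big(\sum_{j=0}^{2n}2^{j/4}Z_{n+j}+\sum_{j=0}^n2^{-rj}Z_{n-j}\Big)\lesssim N.
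\end{equation}

Let $\mathcal E=G-\sum_{\lambda\in\Lambda}v_\lambda\psi_\lambda$. Given the atoms, $\mathcal E(\bm x)$ is a sum of independent centered variables bounded by $\delta_{|\lambda|}|\psi_\lambda(\bm x)|$. By \eqref{eq:count}, the squares of these bounds add up to
\[
O\Big(n^{d-1}\sum_k\delta_k^2\Big)=O(\rho^2),\qquad\rho=2^{-rn}n^{\kappa_0}.
\]
Hoeffding's inequality gives $\mathbb P(|\mathcal E(\bm x)|>y\rho)\le2\exp(-cy^2)$ for all $y>0$, with a constant $c>0$. Integrating this bound gives $\mathbb E\|\mathcal E\|_{q,\Gamma_J}\lesssim\rho$ for $q<\infty$. A union bound over the $2^{drn}$ grid points gives $\mathbb E\|\mathcal E\|_{\infty,\Gamma_J}\lesssim\rho\sqrt n$. For $d=1$ we use instead the deterministic bound $|\mathcal E|\lesssim\sum_k\delta_k\lesssim2^{-rn}$. In every case,
\begin{equation}\label{eq:EE}
\mathbb E\|\mathcal E\|_{q,\Gamma_J}\lesssim2^{-rn}n^\kappa.
\end{equation}
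By Markov's inequality, there is an outcome in which the random variables in \eqref{eq:EZ} and \eqref{eq:EE} are both at most three times their means. Together with Lemma \ref{lem:coef}(b), this proves the lemma.
\end{proof}

The next lemma groups the levels into a bounded number of families. Within each family it describes sparse integer vectors by gaps and values, in the spirit of the encoding in \cite{Siegel}.

\begin{lemma}\label{lem:code}
There are a dictionary $\mathcal D$ of size $O(N)$, with entries of length at most $N^{1/6}$, and a function
\begin{equation}\label{eq:F}
F(\bm x)=\sum_{\bm h}\Phi_{\bm h}\big(\bm x,\mathcal D(U_{\bm h}(\bm x))\big),\qquad\bm x\in\Gamma_J,
\end{equation}
such that $\|f-F\|_{q,\Gamma_J}\lesssim2^{-rn}n^\kappa$. The sum has $O(1)$ terms. The maps $U_{\bm h}$ and $2^J\Phi_{\bm h}$ take values in $\mathbb N_+$ and $\mathbb Z$, respectively. They do not depend on $f$, and circuits of size at most $N^{1/6}$ compute them from the binary digits of their arguments.
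\end{lemma}
\begin{proof}
Let $a\in\mathbb N_+$ be a constant, to be fixed at the end, and put $t=\lceil n/(a+\frac12)\rceil$. For large $n$ we have $a+\frac14\le n/t\le a+\frac12$. Thus every multiple of $t$ is at distance at least $t/4$ from $n$.

\emph{Blocks.} For $\lambda\in\Lambda$ of level $\bm l$, let $h_j=t\lfloor l_j/t\rfloor$, and let $Q$ be the dyadic box with sides $2^{-(h_j-1)_+}$ that contains $R_\lambda$. The indices with the same pair $(\bm h,Q)$ form a \emph{block}. At most $(3a+2)^d$ vectors $\bm h$ occur, and a block has at most $\mu=(r+1)^d2^{dt}$ indices. For a given $\bm h$, only the block with $\bm x\in Q$ contributes to $G(\bm x)$.

The key of a block is a description of $(\bm h,Q)$ in $O(n)$ bits. Its record consists of the two lists below. Lists are written in binary with signs and separators, using a fixed number of bits per symbol. A leading $1$ turns a bit string into a positive integer. A block with two empty lists gets no entry.

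\emph{The list of integers.} Consider each $k$ for which the block has a nonzero $z_\lambda$ with $|\lambda|=k$. Order the indices of the block with $|\lambda|=k$ lexicographically. Write the header $k$, followed by one pair $(\gamma,z_\lambda)$ for each nonzero $z_\lambda$. Here $\gamma\ge1$ is the distance from the previous nonzero position, or from position zero for the first pair.

For fixed $0<\eta<1$, a pair takes $O(1+\log\gamma+\log|z_\lambda|)\le C_\eta\gamma^\eta|z_\lambda|^{1-\eta}$ bits. For a given $k$, the gaps in all blocks add up to at most $|\Lambda_k|\lesssim N2^{k-n}$. By H\"older's inequality, the pairs belonging to $k$ take at most
\[
C_\eta|\Lambda_k|^\eta Z_k^{1-\eta}
\]
bits. We now use \eqref{eq:Z}. For $k=n+j$, the choice $\eta=\frac16$ gives $O(N2^{-j/24})$. For $k=n-j$, the choice $\eta=1-\frac1{2r+2}$ gives $O(N2^{-j/2})$. So all pairs together take $O(N)$ bits.

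The key and the headers take $O(n^2)$ bits for each block with a nonzero $z_\lambda$. Since $|\bm h|_1$ is a multiple of $t$, these blocks are of two kinds. At most $(3a+2)^d2^{n-t/4}$ of them have $|\bm h|_1\le n-t/4$. The others have $|\bm h|_1\ge n+t/4$, and their number is at most $\sum_{j\ge t/4}Z_{n+j}\lesssim N2^{-t/16}$. As $t$ grows linearly with $n$, keys and headers take $O(N)$ bits in total.

\emph{The list of atoms.} Only atoms with $\bm y_i\in Q$ contribute to the coefficients $u_\lambda$ of the block $(\bm h,Q)$. These coefficients form a vector of dimension at most $\mu$. By Carath\'eodory's theorem, at most $\mu+1$ of those atoms generate the same vector, with new weights whose absolute values add up to at most $2^d$. Truncate their weights and points to $(r+3)n$ binary places, and write them down.

Each original atom is used at most once for each $\bm h$, and each use takes $O(n)$ bits, including the key of the block. The total is again $O(N)$. Let $\tilde u_\lambda$ be the coefficients \eqref{eq:atoms} generated by the stored atoms of the block of $\lambda$. The $g_\lambda$ are uniformly bounded and uniformly Lipschitz, so
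\[
|\tilde u_\lambda-u_\lambda|\lesssim N2^{-(r+3)n}\lesssim2^{-(r+1)n}.
\]
By \eqref{eq:count}, replacing $u_\lambda$ by $\tilde u_\lambda$ changes $G$ by $O(n^d2^{-(r+1)n})=O(2^{-rn})$ at every point.

\emph{Decoding.} Let $U_{\bm h}(\bm x)$ be the key of the block $(\bm h,Q)$ with $\bm x\in Q$. The map $\Phi_{\bm h}$ reads the record, treating $0$ as two empty lists. It then forms
\[
\sum_{\lambda\text{ in the block}}(\tilde u_\lambda+\delta_{|\lambda|}z_\lambda)\psi_\lambda(\bm x)
\]
and rounds it down to a multiple of $2^{-J}$. The error bound for $F$ follows from \eqref{eq:G}.

It remains to choose $a$. By \eqref{eq:Z}, every stored number has $O(n)$ bits, so an entry has length $O(n\mu)$. For large $n$, this length is at most $W=2^{(d+1)t}$, and so are $n$ and $\mu$. The decoder makes $O(\mu^2)$ evaluations of the functions $g_\lambda$ and $\psi_\lambda$ at dyadic points with $O(n)$ digits. Up to powers of two, these functions are products of dyadic dilates and translates of finitely many piecewise polynomials with rational coefficients. The computation can thus be done exactly with integers of $O(n)$ bits.

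Consequently a single algorithm, with $n,t,\bm h$ as additional inputs, computes $U_{\bm h}$ and $2^J\Phi_{\bm h}$ in time polynomial in $W$. We let it return zero on malformed records. The standard simulation of algorithms by circuits \cite[Chapter 6]{AB} gives circuits of size at most $W^{c_1}$, where the integer $c_1\ge1$ depends only on $m$ and $d$. In particular, $c_1$ does not depend on $a$. Take $a=6c_1(d+1)$. Since $t\le n/a$, we obtain $W\le W^{c_1}\le2^{n/6}\le N^{1/6}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Choose an integer $B\ge N^{1/3}$ with $B\lesssim N^{1/3}$ such that the dictionary of Lemma \ref{lem:code} has size at most $B^3$. By Lemma \ref{lem:circuit} and Theorem \ref{thm:dictionary}, a program with $B$ cells and $O(1)$ registers evaluates \eqref{eq:F} at any point of $\Gamma_J$ in $O(B)$ steps. We pass from the grid to the cube by a median argument as in \cite{LSYZ,Siegel}.

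Put $\eta=2^{-J}/(2d+2)$. Call $y\in[0,1)$ \emph{bad} if it lies in $(k2^{-J}-\eta,k2^{-J})$ for some $k\in\mathbb N_+$. If $y$ is not bad, the recursion
\[
\epsilon_i=\frac{\sigma(y-2^{-i}+\eta)-\sigma(y-2^{-i})}{\eta},\qquad y\leftarrow y-2^{-i}\epsilon_i,\qquad i=1,\ldots,J,
\]
gives its first $J$ binary digits exactly. This takes $O(n)$ local steps.

For $\bm x\in[0,1)^d$, consider the points $\bm x^{(j)}=\sigma(\bm x-j\eta\bm 1)$, $1\le j\le2d+1$. If the $i$-th coordinate of $\bm x^{(j)}$ is bad, then $\lfloor x_i/\eta\rfloor-j\equiv-1\pmod{2d+2}$. For each $i$ this holds for at most one $j$. So at least $d+1$ of the points have no bad coordinate.

The program processes the $2d+1$ points in turn. It applies the digit recursion to each coordinate and then runs the evaluation of $F$. Its output $f_L(\bm x)$ is the median of the $2d+1$ results, obtained from $O(1)$ maxima and minima.

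Let $\bm x\in\bm\gamma+[0,2^{-J})^d$ with $\bm\gamma\in\Gamma_J$, and put $\mathcal N(\bm\gamma)=\Gamma_J\cap(\bm\gamma-2^{-J}\{0,1\}^d)$. At least $d+1$ of the results are values of $F$ on $\mathcal N(\bm\gamma)$, and the median lies between the smallest and the largest of these. By \eqref{eq:lip},
\[
|f(\bm x)-f_L(\bm x)|\le\sum_{\bm\gamma'\in\mathcal N(\bm\gamma)}|f(\bm\gamma')-F(\bm\gamma')|+2C_*2^{-J}.
\]
It follows that
\[
\|f-f_L\|_{L_q(\Omega)}\le2^d\|f-F\|_{q,\Gamma_J}+2C_*2^{-J}\lesssim2^{-rn}n^\kappa.
\]

By Lemma \ref{lem:simulation}, the program is realized in $\mathcal H^{s,d}_L$ whenever $L\ge C(2^nn^{d-1})^{1/3}$, with $C$ independent of $f$ and $n$. For large $L$, take the largest such $n$. Then $n\asymp\log L$ and $2^n\asymp L^3(\log L)^{1-d}$, so the error is $O(L^{-3r}(\log L)^{r(d-1)+\kappa})$. For the finitely many remaining $L$, take $f_L=0$.
\end{proof}

\section{Analysis of the Lower Bound}\label{sec:lower}
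We now bound the number of sign patterns of CNNs. The layer-by-layer count of \cite{BHLM} pays for all sample points in every layer, which costs a logarithm. We show instead that it is enough to follow as many neurons per layer as there are parameters. Since the filters are short, passing to the previous layer multiplies their number only by a constant.

The reduction to components of a few equations follows the classical argument of Warren \cite{Warren}. The recursion was prompted by counting results for shortest paths with several parameters, cf.\ \cite{CGR}. We need the following lemma, which is proved in the appendix.

\begin{lemma}\label{lem:components}
Let $V\subset\mathbb R^K\times\mathbb R^{K'}$ be the common zero set of at most $P$ polynomials in $(\bm u,\bm b)$. Suppose that each is affine in $\bm b$ and has degree at most $D$ in $\bm u$. Then $V$ has at most $(P+1)(4PD+2)^{K+1}$ connected components.
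\end{lemma}

\begin{theorem}\label{thm:patterns}
Let $L\ge2$ and $(\bm x_i,y_i)\in\mathbb R^d\times\mathbb R$ for $1\le i\le n$. Then
\[
\log\Big|\Big\{\big(\mathbf 1_{\{f_L(\bm x_i)>y_i\}}\big)_{i=1}^n:\ f_L\in\mathcal H^{s,d}_L\Big\}\Big|\le C_{s,d}\big(L^3+L^2\log(n+1)\big).
\]
\end{theorem}
\begin{proof}
Write the parameters as $\bm\theta=(\bm u,\bm b)\in\mathbb R^P$. Here $\bm u\in\mathbb R^K$ collects the filters and $\bm c$, and $\bm b$ collects the biases. Then $K\lesssim L$ and $P\lesssim L^2$.

Take one copy of the network for each $\bm x_i$, and call the neurons of all copies \emph{nodes}. Each copy also has an output node, in layer $L+1$, with pre-activation $\bm c\cdot h_L(\bm x_i)-y_i$. A hidden node has at most $s+1$ parents, and an output node has $d+Ls$.

\emph{General position.} Choose one parameter vector for each of the finitely many patterns to be counted. After a slight increase of the $y_i$, these vectors give the same patterns, and none of them makes an output pre-activation zero. Add a constant $\xi_v$ to the pre-activation of each node $v$, and denote the pre-activations of the perturbed network by $z_v(\bm\theta)$. For small $\bm\xi$ the chosen patterns persist. We claim that for almost every $\bm\xi$,
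\begin{equation}\label{eq:generic}
\text{at each $\bm\theta\in\mathbb R^P$, at most $P$ of the numbers $z_v(\bm\theta)$ vanish.}
\end{equation}
Indeed, let $Z$ be a set of $P+1$ nodes. Layer by layer, the equations $z_v=0$, $v\in Z$, determine $(\xi_v)_{v\in Z}$ as a locally Lipschitz function of $\bm\theta$ and the other $\xi_v$. The exceptional $\bm\xi$ therefore lie in a locally Lipschitz image of a space of one dimension less, which is a null set. Fix a small $\bm\xi$ satisfying \eqref{eq:generic}.

For a set $S$ of nodes in one layer, let $\mathcal A(S)$ consist of $S$ and all its ancestors. A \emph{sign vector} of $S$ is a vector $(\sgn z_v(\bm\theta))_{v\in\mathcal A(S)}\in\{-1,0,1\}^{\mathcal A(S)}$ for some $\bm\theta$. Let $\Pi_\ell(M)$ be the largest number of sign vectors of a set of at most $M$ nodes in layer $\ell$. It suffices to bound $\Pi_{L+1}(n)$.

\emph{Reduction to $P$ nodes.} Put $\beta=(P+1)(4P(L+1)+2)^{K+1}$, so that $\log\beta\lesssim L\log L$. We claim that
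\begin{equation}\label{eq:reduction}
\Pi_\ell(M)\le3^P\beta\,\Pi_\ell(P)\sum_{j=0}^P\binom Mj.
\end{equation}
Fix $S$ in layer $\ell$ with $|S|\le M$. Write $\bm\tau'\preceq\bm\tau$ if $\bm\tau'$ arises from $\bm\tau$ by replacing some entries, possibly none, by zero. Every sign vector of $S$ lies above one that is minimal among the sign vectors of $S$. By \eqref{eq:generic}, at most $3^P$ vectors lie above a given minimal one. It remains to count the minimal ones.

Let $\bm\tau$ be minimal, and let $Z=\{v:\tau_v=0\}$. At each hidden node $v\in\mathcal A(S)$, replace $\sigma$ by the identity if $\tau_v=1$ and by zero otherwise. The pre-activations become polynomials $p_v(\bm\theta)$ that are affine in $\bm b$ and of degree at most $L+1$ in $\bm u$. The polynomial $p_v$ depends only on the entries of $\bm\tau$ at the ancestors of $v$. Induction over the layers shows that $p_v(\bm\theta)=z_v(\bm\theta)$ for all $v\in\mathcal A(S)$ as soon as $(\sgn p_v(\bm\theta))_v\preceq\bm\tau$ or $(\sgn z_v(\bm\theta))_v\preceq\bm\tau$.

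Let $V=\{\bm\theta:p_v(\bm\theta)=0\text{ for all }v\in Z\}$, and let $X_{\bm\tau}$ be the set of parameters with sign vector $\bm\tau$. Then
\[
X_{\bm\tau}=\{\bm\theta\in V:\tau_vp_v(\bm\theta)>0\text{ for all }v\notin Z\}
=\{\bm\theta\in V:\tau_vp_v(\bm\theta)\ge0\text{ for all }v\notin Z\}.
\]
The second equality holds because a point of the last set has a sign vector $\preceq\bm\tau$, and $\bm\tau$ is minimal. So $X_{\bm\tau}$ is nonempty, open and closed in $V$. It therefore contains a connected component of $V$.

Since $|Z|\le P$, we can choose $I\subset S$ with $|I|\le P$ and $Z\subset\mathcal A(I)$. The set $V$ is determined by $I$ and the restriction of $\bm\tau$ to $\mathcal A(I)$. There are at most $\Pi_\ell(P)\sum_{j\le P}\binom Mj$ possibilities for these data. The sets $X_{\bm\tau}$ are pairwise disjoint, so by Lemma \ref{lem:components} at most $\beta$ minimal vectors share the same data. This proves \eqref{eq:reduction}.

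\emph{Recursion.} A sign vector of $S$ consists of the signs on $S$ and a sign vector of the set of parents of $S$. Hence $\Pi_1(P)\le3^P$, and for $1\le\ell<L$ we get from \eqref{eq:reduction}
\[
\Pi_{\ell+1}(P)\le3^P\,\Pi_\ell\big((s+1)P\big)\le9^P\,2^{(s+1)P}\beta\,\Pi_\ell(P).
\]
Thus $\log\Pi_L(P)\lesssim L(P+\log\beta)\lesssim L^3$. For the output layer, we use \eqref{eq:reduction} twice, together with $\sum_{j\le P}\binom Mj\le(M+1)^P$:
\begin{align*}
\Pi_{L+1}(P)&\le9^P\beta\,\big((d+Ls)P+1\big)^P\,\Pi_L(P),\\
\Pi_{L+1}(n)&\le3^P\beta\,(n+1)^P\,\Pi_{L+1}(P).
\end{align*}
Taking logarithms gives the theorem.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Let $k=C_0L^3$ with an integer $C_0$ to be chosen. Lemma \ref{lem:packing} gives $f_1,\ldots,f_{2^k}$ in the unit ball of $K^r_p(\Omega)$ with pairwise $L_q$ distances at least
\[
\varepsilon=c\,k^{-r}(\log k)^{r(d-1)+\kappa},
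\]
where $c>0$ is a constant. Suppose that for each $j$ some $\phi_j\in\mathcal H^{s,d}_L$ satisfies $\|f_j-\phi_j\|_{L_q(\Omega)}\le\varepsilon/16$. We show that this is impossible for large $C_0$.

Let $J$ be the least positive integer with $2^{-J}\le\varepsilon/(8C_*)$. For $\bm\zeta\in[0,2^{-J})^d$, put $X=\Gamma_J+\bm\zeta$. By \eqref{eq:lip},
\[
\|f_i-f_j\|_{q,X}\ge\varepsilon-2C_*2^{-J}\ge3\varepsilon/4,\qquad i\ne j.
\]
For $q<\infty$, the mean of $\|f_j-\phi_j\|_{q,X}^q$ over $\bm\zeta$ is $\|f_j-\phi_j\|_{L_q(\Omega)}^q$. By Markov's inequality and averaging over $j$, there is a $\bm\zeta$ for which $\|f_j-\phi_j\|_{q,X}\le\varepsilon/8$ holds for at least $2^{k-1}$ indices $j$. For $q=\infty$ every $\bm\zeta$ works, by continuity. We keep only these indices.

Truncating $\phi_j$ to $[-C_*,C_*]$ does not increase its distance from $f_j$. So for $i\ne j$, the truncations of $\phi_i$ and $\phi_j$ differ by at least $\varepsilon/2$ at some $\bm x\in X$. Some number in $Y=\frac\varepsilon4\mathbb Z\cap(-C_*,C_*)$ then lies strictly between $\phi_i(\bm x)$ and $\phi_j(\bm x)$.

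The functions $\phi_j$ thus give at least $2^{k-1}$ different patterns on $X\times Y$. This set has $O(\varepsilon^{-d-1})=O(k^{r(d+1)})$ elements. Theorem \ref{thm:patterns} yields
\[
C_0L^3-1\lesssim L^3+L^2\log k\lesssim(1+\log C_0)L^3,
\]
with constants independent of $C_0$ and $L$. This fails for a large constant $C_0$. The worst-case error is therefore at least $\varepsilon/16\asymp L^{-3r}(\log L)^{r(d-1)+\kappa}$.
\end{proof}

\begin{remark}
The VC dimension and the pseudo-dimension of $\mathcal H^{s,d}_L$ both have order $L^3$. The upper bound follows from Theorem \ref{thm:patterns}, since $n\lesssim L^3+L^2\log(n+1)$ implies $n\lesssim L^3$. For the lower bound, label the points $(j2^{-k},0,\ldots,0)$, $0\le j<2^k$, arbitrarily. Groups of $k$ consecutive labels form the records of a dictionary of size $O(2^k)$. Circuits of size polynomial in $k$ compute the key from $j$ and select the label from the record. By Section \ref{sec:dict}, depth $O(2^{k/3})$ realizes every labeling.
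\end{remark}

\section{Concluding Remarks}\label{sec:conclusion}
Theorem \ref{thm:main} answers the optimality question of \cite{LZ}: for CNNs of depth $L$, the error on the unit ball of $K^{m+1}_p(\Omega)$ has order $L^{-3(m+1)}(\log L)^{(m+1)(d-1)+\kappa}$. This is the order of the entropy numbers \eqref{eq:entropy} at $k=L^3$. The upper bound does not use the boundary condition.

The result measures complexity by depth, and it uses the freedom of all the biases in $\mathcal H^{s,d}_L$. Like other constructions based on bit extraction, it also needs large parameters of high precision. We have not determined the rates under bounds on the parameters, and we have not tracked how the constants grow with $d$.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{Proof of Lemma \ref{lem:coef}(a) and (b).}
\begin{proof}
Let $\Psi_\nu$ be the $r$-fold primitive of $\psi_\nu$ that vanishes on $(-\infty,0]$. The function $\psi_\nu$ is orthogonal to all polynomials of degree at most $r$. Hence $\Psi_\nu\in C^{r-1}(\mathbb R)$ vanishes outside $(0,1)$ and has integral zero. Define
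\begin{equation}\label{eq:g}
g_\lambda(\bm y)=2^{-(r-1)|\lambda|}\prod_{j=1}^d\chi_{l_j,i_j,\nu_j}(y_j),
\end{equation}
where
\[
\chi_{0,0,\nu}=\frac{\varphi_\nu}{\|\varphi_\nu\|_{L_2}^2},\qquad
\chi_{l,i,\nu}(y)=\frac{(-1)^r2^{r-1}}{\|\psi_\nu\|_{L_2}^2}\,\Psi_\nu(2^{l-1}y-i)\quad(l\ge1).
\]
The bound on $|g_\lambda|$ is immediate. The Lipschitz constant on $[0,1)^d$ is $O(2^{-(r-2)|\lambda|})=O(1)$. For smooth $f$, part (a) follows by integrating by parts $r$ times in each variable with $l_j\ge1$. It extends to all $f$, because dilation and mollification approximate $f$ in the norm $\|\cdot\|_{K^r_1}$ by functions smooth on $\Omega$.

By (a), $|v_\lambda|\lesssim2^{-(r-1)|\lambda|}$. In view of \eqref{eq:count}, the orthogonal expansion of $f$ converges uniformly on $[0,1)^d$. Its sum equals $f$ almost everywhere. Both the sum and $f$ are continuous at each $\bm x$ from within the orthant $\{\bm y\ge\bm x\}$, so they agree everywhere on $[0,1)^d$. The tail in (b) is at most a constant times
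\[
\sum_{k>3n}(k+1)^{d-1}2^{-(r-1)k}\lesssim n^{d-1}2^{-3(r-1)n}\lesssim2^{-rn},
\]
since $3(r-1)\ge r+1$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:coef}(c).}
\begin{proof}
For $d=1$ the claim follows from (a) and \eqref{eq:count}. Otherwise we may assume $1<p<\infty$. Let $\mathsf P_l$ denote averaging over the dyadic intervals of length $2^{-l}$. Put $\Delta_0=\mathsf P_0$, $\Delta_l=\mathsf P_l-\mathsf P_{l-1}$ and $\Delta_{\bm l}=\Delta_{l_1}\otimes\cdots\otimes\Delta_{l_d}$. We use the classical Littlewood--Paley inequality for the product Haar system,
\begin{equation}\label{eq:LP}
\Big\|\Big(\sum_{\bm l\in\mathbb N^d}|\Delta_{\bm l}g|^2\Big)^{1/2}\Big\|_{L_p(\Omega)}\le C_{p,d}\|g\|_{L_p(\Omega)},\qquad1<p<\infty.
\end{equation}
It follows from Paley's one-dimensional theorem \cite{Paley} and Khintchine's inequality, applied in each variable.

For $l\ge1$, the function $\chi_{l,i,\nu}$ has mean zero on its dyadic interval of length $2^{1-l}$. So $\Delta_{l'}\chi_{l,i,\nu}=0$ for $l'<l$. For all $l,j\ge0$, the function $\Delta_{l+j}\chi_{l,i,\nu}$ vanishes outside the dyadic interval of $\chi_{l,i,\nu}$. It is $O(2^{-j})$, because $\chi_{l,i,\nu}$ is bounded and has Lipschitz constant $O(2^l)$. Expanding $g_\lambda$ in (a), and using that the $\Delta_{\bm l}$ are orthogonal projections, we obtain
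\[
|v_\lambda|\lesssim2^{-(r-1)|\lambda|}\sum_{\bm j\in\mathbb N^d}2^{-|\bm j|_1}\int_{R_\lambda}\big|\Delta_{\bm l+\bm j}D^{\bm\alpha(\lambda)}f\big|\,d\bm y.
\]
For fixed $\bm l$ and $\bm\nu$, the boxes $R_\lambda$ partition $[0,1)^d$. Therefore
\[
\sum_{\lambda\in\Lambda_k}|v_\lambda|\lesssim2^{-(r-1)k}\sum_{\bm\alpha\in\{0,r\}^d}\sum_{\bm j\in\mathbb N^d}2^{-|\bm j|_1}\int_\Omega\sum_{|\bm l|_1=k}\big|\Delta_{\bm l+\bm j}D^{\bm\alpha}f\big|\,d\bm y.
\]
The inner sum has at most $(k+1)^{d-1}$ terms. By the Cauchy--Schwarz inequality and \eqref{eq:LP}, each integral is $O((k+1)^{(d-1)/2})$. This proves (c).
\end{proof}

\subsection*{Proof of Lemma \ref{lem:components}.}
\begin{proof}
We use Milnor's theorem \cite{Milnor}: a subset of $\mathbb R^k$ defined by polynomial equations of degree at most $D'$ has at most $D'(2D'-1)^{k-1}$ connected components.

Write the equations of $V$ as $H(\bm u)\bm b=\bm h(\bm u)$. The projection of $V$ to $\mathbb R^K$ is the union of the sets
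\[
W_\rho=\{\bm u:\rank H(\bm u)=\rank[H(\bm u),\bm h(\bm u)]=\rho\},\qquad0\le\rho\le P.
\]
Let $S_\rho$ denote the sum of the squares of the $\rho\times\rho$ minors of a matrix, with $S_0=1$. Then $W_\rho$ is the projection of
\[
\big\{(\bm u,y)\in\mathbb R^{K+1}:\ y\,S_\rho(H(\bm u))=1,\ \ S_{\rho+1}([H(\bm u),\bm h(\bm u)])=0\big\}.
\]
These equations have degree at most $2PD+1$. So $W_\rho$ has at most $(4PD+2)^{K+1}$ components.

Let $W$ be one of them. The Moore--Penrose inverse is continuous on matrices of constant rank, so the graph of $\bm u\mapsto H(\bm u)^+\bm h(\bm u)$ over $W$ is a connected subset of $V$. Each fibre of $V$ over $W$ is an affine space that meets this graph. The part of $V$ over $W$ is therefore connected. Summing over $W$ and $\rho$ gives the bound.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Alpert} B.~K. Alpert. A class of bases in $L^2$ for the sparse representation of integral operators. \emph{SIAM J. Math. Anal.}, 24:246--262, 1993.
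\bibitem{AB} S.~Arora and B.~Barak. \emph{Computational Complexity: A Modern Approach}. Cambridge University Press, 2009.
\bibitem{BHLM} P.~L. Bartlett, N.~Harvey, C.~Liaw and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.}, 20(63):1--17, 2019.
\bibitem{BMM} P.~L. Bartlett, V.~Maiorov and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Comput.}, 10:2159--2173, 1998.
\bibitem{BNU} D.~Bilyk, S.~Neumayer and T.~Ullrich. The small ball problem for the Brownian sheet: sharp bounds via entropy numbers in $L_\infty$. arXiv:2611.09495, 2026.
\bibitem{BG} H.-J. Bungartz and M.~Griebel. Sparse grids. \emph{Acta Numer.}, 13:147--269, 2004.
\bibitem{CGR} S.~Chillara, K.~Gajjar and N.~Raja. Shortest paths with linear edge weights. Preprint.
\bibitem{LZ} Y.~Li and G.~Zhang. Higher order approximation rates for ReLU CNNs in Korobov spaces. arXiv:2501.11275, 2025.
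\bibitem{LZ2} Y.~Li and G.~Zhang. Some super-approximation rates of ReLU neural networks for Korobov functions. arXiv:2507.10345, 2025.
\bibitem{LSYZ} J.~Lu, Z.~Shen, H.~Yang and S.~Zhang. Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.}, 53:5465--5506, 2021.
\bibitem{MT} Yu.~Malykhin and V.~Temlyakov. A remark on the entropy numbers of mixed smoothness classes. arXiv:2611.19907, 2026.
\bibitem{MZ} T.~Mao and D.-X. Zhou. Approximation of functions from Korobov spaces by deep convolutional neural networks. \emph{Adv. Comput. Math.}, 48:84, 2022.
\bibitem{Milnor} J.~Milnor. On the Betti numbers of real varieties. \emph{Proc. Amer. Math. Soc.}, 15:275--280, 1964.
\bibitem{MD} H.~Montanelli and Q.~Du. New error bounds for deep ReLU networks using sparse grids. \emph{SIAM J. Math. Data Sci.}, 1:78--92, 2019.
\bibitem{Paley} R.~E.~A.~C. Paley. A remarkable series of orthogonal functions (I). \emph{Proc. London Math. Soc.}, 34:241--264, 1932.
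\bibitem{Pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
\bibitem{Siegel} J.~W. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. \emph{J. Mach. Learn. Res.}, 24(357):1--52, 2023.
\bibitem{Temlyakov} V.~Temlyakov. \emph{Multivariate Approximation}. Cambridge University Press, 2018.
\bibitem{VYS} G.~Vardi, G.~Yehudai and O.~Shamir. On the optimal memorization power of ReLU neural networks. arXiv:2110.03187, 2021.
\bibitem{Warren} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133:167--178, 1968.
\bibitem{YL} Yahong Yang and Y.~Lu. Near-optimal deep neural network approximation for Korobov functions with respect to $L^p$ and $H^1$ norms. \emph{Neural Networks}, 180:106702, 2024.
\bibitem{YF} Yunfei Yang and J.~Fan. Approximation and learning of anisotropic and mixed smooth functions by deep ReLU neural networks. arXiv:2605.31152, 2026.
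\bibitem{Yarotsky} D.~Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. In \emph{Conference on Learning Theory}, pages 639--649, 2018.
\bibitem{Zhou} D.-X. Zhou. Universality of deep convolutional neural networks. \emph{Appl. Comput. Harmon. Anal.}, 48:787--794, 2020.
\end{thebibliography}

\end{document}
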